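# Propagation Delays Can Make Global Welfare Optimization Tractable for Interfering Agents

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study model-free welfare maximization when each agent's action reaches the other agents' payoffs after an unknown constant delay. The payoffs are Lipschitz and of interference type, a supermodularity condition met by the Park wind farm model for every layout and by sum-rate power control. No concavity is assumed. Without delays, approaching the global optimum from noisy measurements can take time exponential in the number of agents, even for a centralized learner. Suppose instead that the delays equal a common nonzero lag, up to shifts of the agents' time origins, and that the actuators can switch once per lag. We prove that a two-level square wave then maximizes long-run welfare among all schedules, and that a distributed extremum seeking scheme learns a near-optimal one in polynomial time. This optimum is never below that of the best constant action. Polynomial learning time also holds for independent uniform delays if exponentially fast switching is allowed. For connected interaction graphs, we characterize the delays for which the same optimal value is reached on every plant, and determine the worst-case loss under a slew-rate limit up to factors polynomial in the number of agents.**

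## I. Introduction

Consider $n\ge2$ agents. Agent $i$ chooses an action $u_i\in[0,1]$ and measures a payoff $f_i(u_i;u)$ whose form it does not know. In $f_i(s;v)$, the scalar $s$ is the agent's own action and $v$ lists the actions of the others; the entry $v_i$ is ignored. Menon and Baras [1] combined extremum seeking with consensus to address the welfare problem, which we write as

$$W^*=\max_{u\in[0,1]^n}W(u),\qquad W(u)=\frac1n\sum_i f_i(u_i;u).\tag{P}$$

Their motivation was power capture in wind farms. Their guarantee is local, and they point out that their study omits the time a wake takes to reach downstream turbines. We show that accounting for such delays can remove the restriction to local optima.

Let $E$ be a set of $m\ge1$ ordered pairs $(i,j)$ with $i\ne j$, called *links*, such that $f_i$ depends on $v_j$ only if $(i,j)\in E$. Each link has a constant delay $\tau_{ij}\in[0,1]$, which fixes the unit of time. A *schedule* is a Borel map $u:\mathbb R\to[0,1]^n$. Its payoffs and long-run welfare are

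$$y_i(t)=f_i\big(u_i(t);(u_j(t-\tau_{ij}))_j\big),\qquad J(u)=\liminf_{T\to\infty}\frac1{nT}\sum_i\int_0^Ty_i(t)\,dt .$$

Put $J^*=\sup_uJ(u)$. Constant schedules give $J^*\ge W^*$, with equality when all delays vanish. We consider plants of the following *interference type*.

*Assumption 1:* Each $f_i$ takes values in $[0,1]$, is $L$-Lipschitz in the maximum norm for some $L\ge1$, and is nonincreasing in $v$. The map $(s,v)\mapsto f_i(1-s;v)$ is supermodular.

For smooth payoffs, the last condition says that $\partial_s\partial_{v_j}f_i\le0$, and that $\partial_{v_j}\partial_{v_k}f_i\ge0$ for $j\ne k$. Interference lowers the return on an agent's own effort, and each interferer does less additional harm when others are present. The class includes wind farms and sum-rate power control (Section IV). Problem (P) is NP-hard for the latter [2].

Earlier model-free methods do not give polynomial-time global guarantees for this class. The rules of [3], [4] select global optima of finite games asymptotically. Tang, Ren and Li [5] prove complexity bounds for the setting of [1] with communication delays, but obtain only stationarity for nonconvex objectives. Work on extremum seeking with delays, such as [6], [7], aims to preserve convergence to the optimizer of a locally quadratic map.

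That delays can improve performance is known in wireless communication. Cadambe and Jafar [8] use them to align interference so that each user is undisturbed half of the time. The closest work is that of Grokop, Tse and Yates [9]. They treat collision-free schedules, give conditions on odd and even cycles for attaining one half, and construct schedules of exponential bandwidth for random delays; see also [10]. There the delays are known, and optimal schedules are found by dynamic programming on a state space that can be exponentially large. We take the alignment idea from these papers.

Our contribution has three parts, all under Assumption 1.

1. *The optimal value.* For all delays, $J^*$ is at most an explicit static quantity $\Psi^*$, which is the value of a concave program. Equality holds for a common nonzero lag and for almost every delay vector. For connected interaction graphs, Theorem 1 gives the exact condition for equality on every plant and bounds the loss at each slew rate from both sides.
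2. *Global learning.* If the delays can be aligned at a permitted frequency, agents with a common clock and a connected communication graph approach $J^*$ in polynomial time. They need not know the payoffs, links or delays (Theorem 2).
3. *An exponential separation.* With zero delays and noisy measurements, the same task can require exponential time (Theorem 3).

The learned schedule may oscillate. Up to the prescribed accuracy it earns at least $W^*$, but it does not identify a maximizer of (P).

Section II determines the optimal welfare. Section III gives the learning scheme and the lower bound. Section IV treats wind farms, and Section V concludes.

*Notation*

We write $\|x\|_{\mathbb Z}$ for the distance from $x$ to the nearest integer, $x_+=\max\{x,0\}$, and $|\cdot|$ for the Euclidean norm. The unit vectors are $e_j$ and the all-ones vector is $\mathbf 1$. A function $h$ on a cube is *supermodular* if $h(x\vee x')+h(x\wedge x')\ge h(x)+h(x')$. Equivalently, its increments in each coordinate are nondecreasing in every other coordinate [11].

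## II. The Welfare Problem Revisited

For $a,b\in[0,1]^n$ define

$$\Psi(a,b)=\frac1{2n}\sum_i\big[f_i(a_i;b)+f_i(b_i;a)\big],\qquad \Psi^*=\max_{a,b}\Psi(a,b).$$

Since $\Psi(a,a)=W(a)$, this is a relaxation of (P). Doubling the variables in this way is the idea of roof duality [12], [13]. We will see that delays let the plant realize the relaxation physically.

We use Lorentz's rearrangement inequality [14], in the form given in [15, Sec. 3.3]: *if $h$ is continuous and supermodular on a cube, then among random vectors $X$ with prescribed marginals, $\mathbb E h(X)$ is largest when all coordinates are nonincreasing functions of one uniform random variable.* The passage to probability laws below also follows [15].

Let $P=(P_1,\dots,P_n)$ be probability laws on $[0,1]$. Let $Q_j$ be a nonincreasing function that carries the uniform law on $(0,1)$ to $P_j$. Set

$$F(P)=\int_0^1\Psi\big(Q(\theta),Q(1-\theta)\big)\,d\theta .\tag{1}$$

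*Lemma 2.1:* Under Assumption 1:

1. $F$ is concave and $F\le\Psi^*$.
2. If each $P_j$ puts mass $1/2$ at $a_j$ and mass $1/2$ at $b_j$, then $F(P)\ge\Psi(a,b)$.
3. $J^*\le\Psi^*$ for all delays.

*Proof:* Apply Lorentz's inequality to the coordinates $1-X_i$ and $X_j$, $j\neq i$. The largest value of $\mathbb Ef_i(X_i;X)$ over couplings of $P$ is $\int_0^1f_i(Q_i(1-\theta);Q(\theta))\,d\theta$. Summing over $i$ and using the symmetry $\theta\mapsto1-\theta$ gives

$$F(P)=\frac1n\sum_i\max\big\{\mathbb Ef_i(X_i;X):X_j\sim P_j\text{ for all }j\big\}.\tag{2}$$

A mixture of couplings is a coupling of the mixed marginals, so each maximum is concave in $P$. The bound $F\le\Psi^*$ follows from (1).

For the second claim, use in the $i$th term of (2) the coupling that gives equal mass to $(a_i;b)$ and $(b_i;a)$.

For the third, fix a schedule and $T>1$. Replace the schedule by the periodic extension of its restriction to $[0,T)$. This does not change the payoffs on $[1,T)$. If $t$ is uniform on $[0,T)$, every shifted action $u_j(t-\tau_{ij})$ now has the same law $P_j$ as $u_j(t)$. By (2), the original average welfare over $[0,T)$ is at most $F(P)+1/T\le\Psi^*+1/T$. ■

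In (2), each agent is allowed its own coupling of the actions. Delays can supply all of these couplings at once. Given a frequency $\nu>0$ and phases $\phi\in\mathbb R^n$, consider the square wave

$$u_j(t)=\begin{cases}a_j,&\nu t+\phi_j\in[0,\tfrac12)\pmod 1,\\ b_j,&\text{otherwise.}\end{cases}\tag{3}$$

Define its *misalignment*, and the best misalignment up to frequency $\Omega$, by

$$\operatorname{mis}(\nu,\phi)=\max_{(i,j)\in E}\big\|\nu\tau_{ij}+\phi_i-\phi_j-\tfrac12\big\|_{\mathbb Z},\qquad \mu(\Omega)=\inf_{0<\nu\le\Omega,\ \phi}\operatorname{mis}(\nu,\phi).$$

*Lemma 2.2:* The schedule (3) satisfies $J(u)\ge(1-4\operatorname{mis}(\nu,\phi))\Psi(a,b)$.

*Proof:* Write $\mu=\operatorname{mis}(\nu,\phi)$. We may assume $\mu<1/4$. The phase of $u_j(t-\tau_{ij})$ differs from that of $u_i(t)$ by $1/2$, up to an error of at most $\mu$. Thus $y_i=f_i(a_i;b)$ when agent $i$'s phase is in $(\mu,\frac12-\mu)$, and $y_i=f_i(b_i;a)$ when it is in $(\frac12+\mu,1-\mu)$. At other times $y_i\ge0$. ■

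The main example is a *common lag*:

$$\tau_{ij}=p_i-p_j+\delta\quad\text{for all }(i,j)\in E,\qquad\delta\ne0.\tag{4}$$

Here $\nu=1/(2|\delta|)$ and $\phi=-\nu p$ have misalignment zero. Equal positive delays on all links are a special case. If instead $\delta=0$, the time shifts $u_j(t+p_j)$ and $y_i(t+p_i)$ remove all delays, as in [16], and $J^*=W^*$.

For general delays, the obstruction to alignment comes from odd cycles. A *circulation* is a vector $z\in\mathbb Z^E$ with $\sum z_{ij}(e_i-e_j)=0$. It is *odd* if $\|z\|_1$ is odd, and its *net delay* is $\tau\cdot z$. For $B>0$ put

$$g(B)=\inf\{\|z\|_1+B|\tau\cdot z|:\ z\text{ an odd circulation}\},$$

with $\inf\emptyset=\infty$. There are finitely many circulations of each norm. Hence a finite infimum is attained, and $g(B)\to\infty$ as $B\to\infty$ exactly when no odd circulation has net delay zero.

We need Håstad's transference theorem [17]: *if $\Lambda$ is a lattice of rank $r\geq1$ and $x$ lies in its span, some nonzero vector $w$ of the dual lattice satisfies $\operatorname{dist}(x,\Lambda)\le(6r^2+1)\|\langle w,x\rangle\|_{\mathbb Z}/|w|$.*

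*Lemma 2.3:* For each $B>0$ there are $\nu\ge0$ and $\phi$ such that both $\operatorname{mis}(\nu,\phi)$ and $\nu/B$ are at most $5m^{5/2}/g(B)$. In particular, $\mu(B)\le5m^{5/2}/g(B)$.

*Proof:* As $z$ ranges over the circulations, the vectors $w_z=(z,B\,\tau\cdot z)$ form a lattice of rank at most $m$ in $\mathbb R^{m+1}$. Let $\Lambda$ be its dual within its span. Let $x$ be the orthogonal projection of $(\frac12\mathbf 1,0)$ on that span.

The number $\|\langle w_z,x\rangle\|_{\mathbb Z}$ is $1/2$ for odd $z$ and zero otherwise. For odd $z$ we have $|w_z|\ge g(B)/\sqrt{m+1}$. So there is $(\omega,s)\in x-\Lambda$, with $\omega\in\mathbb R^E$ and $s\in\mathbb R$, such that

$$|(\omega,s)|\le\frac{(6m^2+1)\sqrt{m+1}}{2g(B)}\le\frac{5m^{5/2}}{g(B)}.$$

If the rank is zero, take $(\omega,s)=0$.

The vector $\psi=\omega+sB\tau-\frac12\mathbf 1$ has an integer inner product with every circulation. Choose $\phi$ so that $\psi_{ij}+\phi_i-\phi_j=0$ on a spanning forest. Testing against the fundamental cycles shows that $\psi_{ij}+\phi_i-\phi_j$ is an integer on every link. Hence $\operatorname{mis}(sB,\phi)\le\|\omega\|_\infty$. Negating both $s$ and $\phi$ preserves the misalignment, so we may take $\nu=|s|B$.

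The last claim is trivial if the bound exceeds one. Otherwise $\nu\le B$ and the claim follows, by continuity if $\nu=0$. ■

Let $J_B$ be the supremum of $J(u)$ over schedules whose components are $B$-Lipschitz.

*Theorem 1:* Consider plants satisfying Assumption 1, with given links and delays.

1. For every $\Omega>0$, we have $(1-4\mu(\Omega))\Psi^*\le J^*\le\Psi^*$. Under (4), $J^*=\Psi^*$ and a square wave (3) is optimal.

If $E$ is connected when directions are ignored, then also:

2. $J^*=\Psi^*$ for every plant if and only if no odd circulation has net delay zero. This holds for Lebesgue almost every $\tau$.
3. For every $B>0$,
$$\frac1{32n^3g(B)}\le\sup_{\text{plants}}(\Psi^*-J_B)\le\frac{30m^{5/2}}{g(B)}.$$

*Proof:* The first claim follows from Lemmas 2.1 and 2.2.

*Upper bound in claim 3.* Take $(\nu,\phi)$ from Lemma 2.3 and a maximizer $(a,b)$ of $\Psi$. If $\nu=0$, use positive frequencies tending to zero. Average (3) over a centered moving window of length $1/B$. The result is $B$-Lipschitz, and it agrees with (3) except within $\nu/(2B)$ cycles of a switch. The proof of Lemma 2.2 bounds the loss by $4\operatorname{mis}(\nu,\phi)+2\nu/B\le30m^{5/2}/g(B)$.

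*Lower bound in claim 3.* Assume $g(B)<\infty$. Let $d_i\le2(n-1)$ be the number of links containing $i$, and take

$$f_i(s;v)=\frac12+\frac{s}{4n}\Big(d_i-2\sum_{j:(i,j)\in E}v_j\Big).$$

This plant satisfies Assumption 1 with $L=1$, and $\Psi(\mathbf 1,0)=\frac12+\frac m{4n^2}$. Put $D(p,q)=pq+(1-p)(1-q)$. For a schedule $u$, let

$$\Delta=\limsup_{T\to\infty}\frac1T\int_0^T\sum_{(i,j)\in E}D\big(u_i(t),u_j(t-\tau_{ij})\big)\,dt .$$

We have $p+q-2pq=1-D(p,q)$, and a bounded time shift changes an average by $O(1/T)$. Therefore $J(u)=\frac12+\frac{m-\Delta}{4n^2}$, and

$$\Psi^*-J(u)\ge\Delta/(4n^2).\tag{5}$$

Let $I=[\frac14,\frac34]$. If $D(p,q)<1/4$, then $p$ and $q$ lie outside $I$, on opposite sides of it. On each link, the times with $D\ge1/4$ have upper density at most $4\Delta$. In particular, so do the times with $u_1(t)\in I$.

Let $z$ attain $g(B)$. Take $|z_{ij}|$ copies of each link, directed from $j$ to $i$ if $z_{ij}>0$ and from $i$ to $j$ otherwise. Add both directions of each link of a spanning tree. This multigraph is connected and balanced, so it has an Euler circuit. The circuit has odd length $\ell=\|z\|_1+2(n-1)\le2n\|z\|_1$ and net delay $h=\tau\cdot z$.

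Follow the circuit from agent 1 at time $t$, adding or subtracting the delay at each step. For all $t$ outside a set of upper density $4\ell\Delta$, every step changes the side of $I$. Then $u_1(t)$ and $u_1(t+h)$ lie on opposite sides. If $u$ is $B$-Lipschitz, $u_1$ spends time at least $1/(2B)$ in $I$ between these two instants. Averaging over $t$ gives

$$\frac{1-4\ell\Delta}{2B}\le4\Delta|h|,\qquad\text{so}\qquad\Delta\ge\frac1{4\ell+8B|h|}\ge\frac1{8ng(B)}.$$

Now apply (5).

*Claim 2.* If no odd circulation has net delay zero, let $B\to\infty$ in claim 3. If one does, use it in the construction above. Then $h=0$, and $u_1(t)$ cannot lie on both sides of $I$. Thus $\Delta\ge1/(4\ell)$ for every schedule, and (5) gives $J^*<\Psi^*$. The exceptional delays lie in countably many hyperplanes. ■

## III. Collaborative Extremum Seeking with Delays

Agent $i$ observes $dY_i=y_i\,dt+\sigma\,d\mathcal B_i$, where the $\mathcal B_i$ are independent standard Brownian motions. The agents share a clock. They exchange real numbers over a connected undirected graph $\mathcal G_c$, each exchange taking at most one time unit. They know $n$, $L$, $\sigma$ and a frequency limit $\Omega\ge1$. They do not know the payoffs, the links or the delays.

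The scheme first aligns the square waves and then performs extremum seeking on the laws $P_j$. Fix $\varepsilon\in(0,1/22)$ and set

$$K=\lceil L/\varepsilon\rceil,\quad d=nK,\quad\rho=\frac{\varepsilon}{2K},\quad\eta=\frac{\varepsilon\rho}{\pi d},\quad\kappa=\frac{\eta}{3n}.$$

### A. Aligning the Waves

Let $\kappa_{ij}=f_i(1;0)-f_i(1;e_j)\ge0$. By supermodularity, the drop in $f_i$ as $v_j$ goes from 0 to 1 is largest when $s=1$ and the remaining actions vanish. By monotonicity, it follows that

$$\text{changing }v_j\text{ alone changes }f_i\text{ by at most }\kappa_{ij}.\tag{6}$$

Each link can therefore be tested at a known operating point where it is strongest.

Let $\nu_k=2^{k-1}$ for $k=0,\dots,\bar k$, where $\Omega/2<\nu_{\bar k}\le\Omega$. Let $T_0$ be the least positive even integer with $T_0\ge\pi^2\sigma^2n^2(\bar k+1)/(\varepsilon^3\kappa^2)$.

The agents run one experiment for each ordered pair $i\ne j$ and each $k$. Agent $i$ plays 1. Agent $j$ plays 1 when $\cos(2\pi\nu_kt)>0$ and 0 otherwise. All other agents play 0. After waiting one time unit, agent $i$ computes

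$$Z_{ijk}=-\frac{\pi}{T_0}\int\exp(2\pi\mathrm i\,\nu_kt)\,dY_i(t)$$

over an interval of length $T_0$.

Let $\hat E=\{(i,j):|Z_{ij0}|\ge2\kappa\}$. For $(i,j)\in\hat E$, agent $i$ chooses $\hat\tau_{ij}\in[0,1]$ with

$$\big\|\nu_k\hat\tau_{ij}-\arg(Z_{ijk})/(2\pi)\big\|_{\mathbb Z}\le\varepsilon/4\quad\text{for all }k,\tag{7}$$

or sets $\hat\tau_{ij}=0$ if there is no such value. One agent collects these estimates. It chooses $\nu\in[\varepsilon,\Omega]$ and $\phi$ to minimize the misalignment computed from $(\hat E,\hat\tau)$, and broadcasts them.

*Lemma 3.1:* Put $\mu'=\mu(\Omega)+3\varepsilon$. With probability at least $1-\varepsilon$, the following holds for all $a,b$ and $i$, once (3) has run for one time unit. When agent $i$'s phase is in $(\mu',\frac12-\mu')$, its payoff is within $\eta$ of $f_i(a_i;b)$. When the phase is in $(\frac12+\mu',1-\mu')$, its payoff is within $\eta$ of $f_i(b_i;a)$.

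*Proof:* During an experiment, $y_i(t)=f_i(1;0)-\kappa_{ij}u_j(t-\tau_{ij})$, where the last term is absent for non-links. The integral covers whole periods, and the first Fourier coefficient of the test wave is $1/\pi$. So $Z_{ijk}$ equals $\kappa_{ij}\exp(2\pi\mathrm i\,\nu_k\tau_{ij})$ plus an error of mean square $\pi^2\sigma^2/T_0$. By Chebyshev's inequality and a union bound, all errors have modulus at most $\varepsilon\kappa$ with probability at least $1-\varepsilon$. We work on this event.

If $(i,j)\notin\hat E$, then $\kappa_{ij}\le3\kappa$. If $(i,j)\in\hat E$, then $\kappa_{ij}\ge\kappa$, so $(i,j)$ is a link. Its phase errors are at most $\arcsin(\varepsilon)/(2\pi)\le\varepsilon/4$ cycles, so the true delay satisfies (7).

For such a link, $\chi=\hat\tau_{ij}-\tau_{ij}$ obeys $\|\nu_k\chi\|_{\mathbb Z}\le\varepsilon/2$ for all $k$. Since $|\nu_0\chi|\le1/2$ and the frequencies double, induction gives $|\nu_k\chi|\le\varepsilon/2$ for all $k$. Thus $|\chi|\le\varepsilon/\Omega$.

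Restricting the frequency to $\nu\ge\varepsilon$ adds at most $\varepsilon$ to the best misalignment, because the delays are at most one. Passing from $\tau$ to $\hat\tau$ and back adds at most $2\varepsilon$. So the chosen $(\nu,\phi)$ has true misalignment at most $\mu'$ on $\hat E$. In the stated windows, all inputs from $\hat E$ have their intended values, as in Lemma 2.2. By (6), the other inputs change the payoff by at most $3n\kappa=\eta$. ■

### B. The Extremum Seeking Loop

Agent $j$ maintains numbers $x_{j1},\dots,x_{jK}$. For $x\in\mathbb R^d$ put

$$q_j(x,\theta)=\frac1K\#\{k:x_{jk}>\theta\},\qquad F(x)=\int_0^1\Psi\big(q(x,\theta),q(x,1-\theta)\big)\,d\theta .$$

Call $x$ *ordered* if $1\ge x_{j1}\ge\dots\ge x_{jK}\ge0$ for each $j$. In that case, for uniform $\theta$, the probability that $q_j(x,\theta)\ge k/K$ is $x_{jk}$. The law of $q_j$ is therefore affine in $x$, and $F(x)$ agrees with (1). By Lemma 2.1, $F$ is concave on the ordered set.

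Let $\mathcal X$ be the convex set defined by

$$x_{j1}\le1-\rho,\qquad x_{jk}-x_{j,k+1}\ge2\rho,\qquad x_{jK}\ge\rho .$$

Every point of $\mathcal X+\rho[-1,1]^d$ is ordered. The set $\mathcal X$ is a product over agents, so each agent can project its own variables.

Set $\gamma=\varepsilon\rho^2/(\pi^2d)$ and $N=\lceil d/(2\gamma\varepsilon)\rceil$. Starting from any $x^1\in\mathcal X$, the agents run epochs $r=1,\dots,N$ as follows.

1. *Dither.* One agent broadcasts a fresh uniform $\theta\in(0,1)$. Agent $j$ draws independent $\xi_{j1},\dots,\xi_{jK}$ with density $\cos^2(\pi s/2)$ on $[-1,1]$.
2. *Act.* Agent $j$ plays (3) with $a_j=q_j(x^r+\rho\xi,\theta)$ and $b_j=q_j(x^r+\rho\xi,1-\theta)$.
3. *Measure.* After one time unit, each agent observes $\lceil\nu(1+\sigma^2)/\varepsilon\rceil$ periods. It averages its measurement over the times when its phase is within $\varepsilon$ of $1/4$ or $3/4$.
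4. *Agree.* The agents compute the mean $w$ of these $n$ numbers along a spanning tree of $\mathcal G_c$.
5. *Demodulate and integrate.* They set
$$G_{jk}=\frac{\pi}{\rho}\tan\Big(\frac{\pi\xi_{jk}}2\Big)\,w,\qquad x^{r+1}=\operatorname{proj}_{\mathcal X}(x^r+\gamma G).$$

Finally, they select one epoch uniformly at random and play its square wave from then on.

As in [1], the loop feeds a scalar consensus value to local demodulators. The gradient estimate is of the one-point type of [18]. Learning through a convex extension from function values appears in [19].

*Theorem 2:* Under Assumption 1, for all links and all delays in $[0,1]$, the scheme stops after a time bounded by a polynomial in $n$, $L$, $\sigma$, $1/\varepsilon$ and $\log\Omega$. The schedule $u$ that it selects satisfies

$$\mathbb EJ(u)\ge(1-4\mu(\Omega))\Psi^*-22\varepsilon .$$

In particular, under (4) with unknown $p$ and unknown $|\delta|\ge1/(2\Omega)$,

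$$\mathbb EJ(u)\ge J^*-22\varepsilon\ge W^*-22\varepsilon .$$

*Proof:* There are at most $n^2(\bar k+1)$ alignment experiments, each of length $T_0+1$, and at most $n^2$ estimates to collect. There are $N=O(n^2L^4\varepsilon^{-8})$ epochs. Each lasts $O(n+(1+\sigma^2)/\varepsilon)$, since $\nu\ge\varepsilon$. This proves the time bound.

If $\mu(\Omega)\ge\frac14-4\varepsilon$, the welfare bound is trivial. Assume otherwise, and condition on an outcome of the first stage for which Lemma 3.1 holds.

*The gradient estimate.* The measurement windows lie inside those of Lemma 3.1, and their total length is at least $4(1+\sigma^2)$. Hence

$$w=\Psi(a,b)+\beta+\zeta,\qquad|\beta|\le\eta,\qquad\Psi(a,b)+\beta\in[0,1].$$

Here $\zeta$ is centered, has variance at most one, and is independent of the past and of $(\theta,\xi)$.

Let $F_\rho(x)=\mathbb EF(x+\rho\xi)$. This function is concave on $\mathcal X$, and $F_\rho(x^r)$ is the conditional mean of $\Psi(a,b)$ in epoch $r$.

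Extended by zero, the dither density is $C^1$ on $\mathbb R$. Its negative logarithmic derivative on $(-1,1)$ is $\pi\tan(\pi s/2)$, whose second moment is $\pi^2\int_{-1}^1\sin^2(\pi s/2)\,ds=\pi^2$. Differentiating the convolution gives

$$\partial_{jk}F_\rho(x)=\frac\pi\rho\,\mathbb E\big[\tan(\pi\xi_{jk}/2)F(x+\rho\xi)\big].$$

Conditionally on the past, it follows that

$$\|\mathbb EG-\nabla F_\rho(x^r)\|_\infty\le\frac{\pi\eta}\rho=\frac\varepsilon d,\qquad\mathbb E|G|^2\le\frac{2\pi^2d}{\rho^2}.\tag{8}$$

*Convergence.* For any $x^*\in\mathcal X$, projection gives

$$|x^{r+1}-x^*|^2\le|x^r-x^*|^2-2\gamma\langle G,x^*-x^r\rangle+\gamma^2|G|^2.$$

Take expectations and sum over $r$. Concavity, (8) and $\mathcal X\subset[0,1]^d$ yield

$$F_\rho(x^*)-\frac1N\sum_r\mathbb EF_\rho(x^r)\le\frac d{2\gamma N}+\frac{\gamma\pi^2d}{\rho^2}+\varepsilon\le3\varepsilon.\tag{9}$$

*The comparison point.* Round a maximizer of $\Psi$ to multiples of $1/K$, losing at most $L/K\le\varepsilon$. The associated two-point laws correspond to an ordered $x^\circ\in\{0,\frac12,1\}^d$. By Lemma 2.1, $F(x^\circ)\ge\Psi^*-\varepsilon$. Define

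$$x^*_{jk}=(1-\varepsilon)x^\circ_{jk}+\varepsilon\,\frac{K-k+1/2}{K}.$$

Then $x^*\in\mathcal X$ and $\|x^*+\rho\xi-x^\circ\|_\infty\le\varepsilon$. The integrands defining $F(x^*+\rho\xi)$ and $F(x^\circ)$ therefore agree unless $\theta$ is within $\varepsilon$ of $\{0,\frac12,1\}$. That set has measure $4\varepsilon$, so $F_\rho(x^*)\ge\Psi^*-5\varepsilon$. By (9), the selected levels satisfy $\mathbb E\Psi(a,b)\ge\Psi^*-8\varepsilon$.

*The final schedule.* Lemma 3.1 gives

$$J(u)\ge(1-4\mu')\Psi(a,b)-\eta\ge(1-4\mu(\Omega))\Psi(a,b)-13\varepsilon.$$

Taking expectations, and losing a further $\varepsilon$ for failure of the first stage, proves the bound. The last statement follows from $\mu(\Omega)=0$ and Theorem 1. ■

*Corollary 3.2:* Let Assumption 1 hold, and let the link delays be independent and uniform on $[0,1]$. There is a frequency limit with $\log\Omega=O(n^2\log(n/\varepsilon))$ for which the scheme achieves $\mathbb E[J^*-J(u)]\le27\varepsilon$ in time polynomial in $n,L,\sigma,1/\varepsilon$. The expectation includes the delays.

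*Proof:* Put $A=\lceil5n^5/\varepsilon\rceil$ and $\Omega=(2A+1)^{n^2+1}/\varepsilon$. For each nonzero integer vector $z$, the variable $\tau\cdot z$ has density at most one. Hence

$$\mathbb P(g(\Omega)\le A)\le(2A+1)^m\,\frac{2A}{\Omega}\le\varepsilon.$$

Outside this event, Lemma 2.3 gives $\mu(\Omega)\le\varepsilon$. Apply Theorem 2 and $J^*\le\Psi^*$. ■

These results count time spent on the plant and on communication. The only step that may need more than polynomial computation is the choice of $(\nu,\phi)$. When $\mu(\Omega)=0$, a simple search can replace it. Estimate the delays to accuracy $\varepsilon/(n\Omega)$ and scan the positive multiples of $\varepsilon/n$ up to $\Omega$. At each frequency, align a spanning forest of $\hat E$ exactly, and keep the best result. Every other link closes a cycle of length at most $n$, so the resulting misalignment is $O(\varepsilon)$. This takes $O(n^3\Omega/\varepsilon)$ operations.

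### C. Learning with Delays vs. Learning without Delays

We now allow any randomized, nonanticipating rule that sees all measurements, controls all actions, and has unlimited computation and switching speed. The closed loop is understood in the weak sense, with its law given by Girsanov's formula. The hard plants adapt the hidden-set construction of Svitkina and Fleischer [20].

*Theorem 3:* There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $\sigma>0$ and $E=\{(i,j):j<i\}$, and let all delays be zero. Suppose that a rule observes the plant for time $T\le\sigma^2e^{n/200}$ and then selects a schedule $u$. Then for some plant satisfying Assumption 1 with $L=21$,

$$\mathbb EJ(u)\le J^*-\tfrac1{15}.$$

*Proof:* Put $k=n/20$. For $S\subset\{1,\dots,n\}$, let $A_i$ and $A_i'$ be the sums of $v_j$ over $j<i$ with $j\in S$ and $j\notin S$, respectively. Define

$$f_i^S(s;v)=s\,H(A_i,A_i'),\qquad H(A,A')=\Big(1-\frac{\min\{A,k/2\}+A'}{k}\Big)_+ .$$

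The function $H$ is convex and nonincreasing in each argument. Its increments in $A'$ are nondecreasing in $A$, since it is a convex function of $\min\{A,k/2\}+A'$. Thus $H(A_i,A_i')$ is nonincreasing and supermodular in $v$. Assumption 1 follows, with $L=1+n/k=21$.

Include each index in $S$ independently with probability $1/4$. At the indicator vector of $S$, every member of $S$ earns at least $1/2$. So $\mathbb E_SJ_S^*\ge1/8$.

For $S=\emptyset$, only agents with $\sum_{j<i}v_j<k$ can earn anything. Their actions sum to at most $k+1$, so $W_\emptyset\le(k+1)/n$ everywhere.

Fix $i$ and an action profile $v$. The payoffs $f_i^S$ and $f_i^\emptyset$ can differ there only if $A_i>k/2>A_i'$. This implies $A_i/2-A_i'/4>k/8$. By Markov's inequality, its probability is at most

$$e^{-k/8}\prod_{j<i}\Big(\tfrac14e^{v_j/2}+\tfrac34e^{-v_j/4}\Big)\le e^{-n/160}=:p_n .$$

The last step holds because each factor is convex in $v_j$ and is at most one at both endpoints. By Fatou's lemma, every fixed schedule therefore satisfies $\mathbb E_SJ_S(u)\le(k+1)/n+p_n$.

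Let $\mathbb P_S$ be the law of the rule's random seed and observations under plant $S$. Girsanov's formula gives

$$\mathrm{KL}(\mathbb P_\emptyset\|\mathbb P_S)=\frac1{2\sigma^2}\,\mathbb E_\emptyset\int_0^T\sum_i(f_i^S-f_i^\emptyset)^2\,dt,$$

with the payoffs evaluated along the actions played. Under $\mathbb P_\emptyset$ those actions are independent of $S$. The divergence thus has mean at most $nTp_n/(2\sigma^2)$.

By the inequalities of Pinsker and Jensen, the mean total variation distance between $\mathbb P_\emptyset$ and $\mathbb P_S$ is at most $\frac12\sqrt n\,e^{-n/1600}$. Averaged over $S$, the rule's expected loss is consequently at least

$$\frac18-\frac1{20}-\frac1n-p_n-\tfrac12\sqrt n\,e^{-n/1600}.$$

This tends to $3/40>1/15$. ■

Give every link of these same plants the delay $1/2$. Theorem 2, with $\Omega=1$, then reaches their new optimum to any fixed accuracy in polynomial time.

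## IV. Wind Farm Power Maximization with Wake Delays

### A. Wind Farm Model

We use the Park model of [1], [21] with identical turbines, truncating wind speeds at zero. Let $\alpha_i\in[0,\frac12]$ be the axial induction factors. Measured against the best output of an isolated turbine, the power of turbine $i$ is

$$c(\alpha_i)\Big(1-\sqrt{\textstyle\sum_jC[j,i]^2\alpha_j^2}\Big)_+^3,\qquad c(\alpha)=\tfrac{27}4\alpha(1-\alpha)^2 .$$

The sum runs over upstream turbines, and $C[j,i]\in[0,2]$ depends on the layout. Replacing each $\alpha_j(t)$ by $\min\{\alpha_j(t),\frac13\}$ lowers no turbine's power. We may therefore put $\alpha=u/3$.

*Lemma 4.1:* For every layout, this plant satisfies Assumption 1 with $L\le\frac94+2\sqrt n$, and $\Psi^*\ge\max\{W^*,\frac12\}$.

*Proof:* Consider any payoff of the form $H(s,\sum_jw_j(v_j))$ with nondecreasing $w_j$. Suppose that $H(s,I)$ is convex and nonincreasing in $I$, and that its increments in $s$ are nonincreasing in $I$. Convexity gives the required inequality for each pair $(v_j,v_k)$. The last condition gives it for each pair $(1-s,v_j)$.

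Here $H(s,I)=c(s/3)(1-\sqrt I)_+^3$ has these properties, because $c$ increases on $[0,\frac13]$ and $(1-\sqrt I)_+^3$ is convex and nonincreasing. The Lipschitz bound follows from $|c'|\le27/4$ and the triangle inequality for the Euclidean norm. Finally, $\Psi(\mathbf 1,0)=1/2$. ■

The same test applies, after scaling, to the rate $H(s,I)=\log(1+G_0s/(N_0+I))$ of a wireless link with gain $G_0$, noise power $N_0>0$ and linear interference $I$. This covers sum-rate power control.

### B. Consequences

In a farm, (4) describes wakes that travel at a common speed and incur a fixed additional lag. Under that model, for every layout, Theorem 1 says that it is optimal for each turbine to alternate between two induction factors, which may coincide. If the turbines can switch once per lag, Theorem 2 finds near-optimal factors from power measurements in polynomial time. With no additional lag, constant induction factors are optimal.

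For the three-turbine row of [1], every delay vector has the form (4), provided that

$$\delta=\tau_{21}+\tau_{32}-\tau_{31}\neq0.$$

Indeed, take $p=(0,\tau_{21}-\delta,\tau_{31}-\delta)$. We have $\delta>0$ whenever wake speed is a common, strictly increasing function of distance from the emitting rotor.

Oscillation can be strictly better than every constant action. Extend that row to $n$ turbines, keeping the spacing of five diameters and the wake coefficient $0.04$. Then $C[i-l,i]=2(1+0.4l)^{-2}$.

*Proposition 4.2:* For this row, $W^*\le0.47+O(1/n)$, whereas $J^*\ge1/2$ under (4).

*Proof:* The second claim follows from Theorem 1 and Lemma 4.1. For the first, the three nearest coefficients have reciprocals $0.98$, $1.62$ and $2.42$, and

$$(0.6\cdot0.98)^2+(0.4\cdot1.62)^2+(0.2\cdot2.42)^2<1.$$

By the Cauchy–Schwarz inequality, the speed deficit at turbine $i>3$ is at least $0.6\alpha_{i-1}+0.4\alpha_{i-2}+0.2\alpha_{i-3}$. Put $r_i=(1-1.2\alpha_i)^3\in[0.216,1]$. By convexity, the cubed relative wind speed is at most $(3r_{i-1}+2r_{i-2}+r_{i-3})/6$.

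The cubic $c(\alpha)+1.2(1-1.2\alpha)^3$ equals $1.2+2.43\alpha-8.316\alpha^2+4.6764\alpha^3$. Its maximum on $[0,\frac13]$ occurs at $\alpha\approx0.1707$ and is below $1.396$. Hence $c(\alpha_i)\le1.4-1.2r_i$.

Let $\bar r$ and $V\le0.392^2$ be the empirical mean and variance of the $r_i$, and let $R_l$ be the mean of $r_ir_{i-l}$. The following relations hold up to $O(1/n)$. The mean of $(r_i+r_{i-1}+r_{i-2}+r_{i-3})^2$ is at least $16\bar r^2$. Expanding the square gives $(3R_1+2R_2+R_3)/6\ge\bar r^2-V/3$. Therefore

$$W\le1.4\bar r-1.2\bar r^2+0.4V\le\frac{1.96}{4.8}+0.4\cdot0.392^2<0.47 .\qquad■$$

## V. Conclusion

For payoffs of interference type, aligned propagation delays turn long-run welfare maximization into a concave problem. Extremum seeking on the laws of the actions then reaches the global optimum to any prescribed accuracy in polynomial time. Without delays, the same task can take exponential time.

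The results have limits. The polynomial bounds are large and have not been optimized. For unstructured delays, the switching rate used in Corollary 3.2 is impractical in large networks. The model also omits wake mixing, fatigue loads and the dependence of wake delays on the turbine state [22], so Section IV makes no prediction about operating farms. The optimal value under dispersive or state-dependent delays remains open.
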